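# Learning with Unawareness from a Tolerant Expert

Claude

*Autonomous unpublished manuscript*

## Abstract

Innes and Lascarides (2019a) let an agent overcome its unawareness of a factored Markov decision process with help from an expert, who speaks when the agent's average error exceeds a tolerance $\beta$. Their guarantee allows regret $\beta T$ over $T$ episodes. We show how far it can be improved without changing the expert. We assume bounded episodes, returns in $[0,1]$, optimal value at least $1/2$, a known action that forfeits an episode, $\beta\le 1/4$, and a pause of at least eight steps after each piece of advice. For problems of fixed size and known $T$, the minimax regret has order $\sqrt{\beta T}$. For a fully aware agent it has order $(\beta T)^{1/3}$, up to logarithms. When $T$ is unknown, an unaware agent can achieve $O(T/\log T)$. However, no agent achieves $O(T/\log^{1+\varepsilon}T)$ on every problem, or drives its error to zero almost surely on every problem.

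## 1 Introduction

An agent in a factored Markov decision process (FMDP) may be unaware of variables and actions on which its success depends. It cannot explore an action that it is unable to try, so it needs help. Innes and Lascarides (2019a) supply this through an expert who watches the agent and sometimes names a better action. The expert is tolerant. Unless an episode drags on, it speaks only when the agent's average error since the last advice exceeds a threshold $\beta$. Their Theorem 1 states that the agent's error converges to at most $\beta$. This leaves open whether another agent could do better with the same expert.

For example, consider a junior doctor whose supervisor steps in only when her record is poor. She soon masters the common cases, and the supervisor falls silent. When a rare case arrives a year later, her mistake is diluted by a year of successes and passes without comment. To be corrected then, she would need a poor average over the whole year. The price of advice therefore grows with the date at which it is wanted.

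We show that this price determines the achievable regret, and make three contributions. First, we prove that advice in episode $K$ costs regret of order $\beta K$, and that this price buys the expert's attention for $K$ episodes (Section 3). The agent pays by failing on purpose. Second, we find the minimax regret when $T$ is known, for unaware and for fully aware agents (Sections 4.1 and 4.2). Third, we show that these rates are lost when $T$ is unknown (Section 4.3). In particular, an agent that is sure to discover every variable that matters cannot guarantee a limiting error below $\beta$.

The table gives the dependence on $T$, under the assumptions of Section 2.3.

| | $T$ known | $T$ unknown |
|---|---|---|
| Fully aware | $\tilde\Theta(T^{1/3})$ | $\tilde O(\sqrt T)$, but not $o(\sqrt T)$ |
| Unaware | $\Theta(\sqrt T)$ | $O(T/\log T)$, but not $O(T/\log^{1+\varepsilon}T)$ |

All proofs appear in the technical supplement at the end.

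## 2 The Learning Task

### 2.1 Episodic Problems with Unawareness

The states of an FMDP are the assignments to finitely many variables, each with at least two values. There are $S$ states and $A$ actions. Each episode starts in an independently drawn non-terminal state $s_0$. Its return is $G=\sum_m\gamma^m\mathcal R(s_m)$, where $\gamma\in(0,1]$ and $\mathcal R(s)\in[0,1]$.

Let $V$ and $Q$ be the optimal value functions, and let $v=\mathbb E\,V(s_0)$. Action $a$ is a *mistake* in state $s$ if $Q(s,a)<V(s)$. The error and the regret after $T$ episodes are

$$\mathit{Err}_T=v-\frac1T\sum_{i\le T}G_i,\qquad \mathit{Reg}_T=T\,\mathbb E[\mathit{Err}_T].$$

The agent observes rewards and the variables it is aware of, and takes only actions it is aware of. It becomes aware of a variable or action when the expert names it. A *fully aware* agent starts with all variables and actions, but need not know the transitions or rewards. Agents may randomize. An *anytime* agent is not told $T$.

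### 2.2 The Tolerant Expert

The expert follows conditions (10)–(12) of Innes and Lascarides (2019a), with parameters $\beta>0$ and integers $\mu,\kappa\ge0$. Suppose it last gave advice in episode $i'$, counting the start of learning as advice at time $0$. At step $m\ge 0$ of episode $i>i'$, it estimates the current return by

$$\hat G=\sum_{l<m}\gamma^l\mathcal R(s_l)+\gamma^mV(s_m).$$

Its estimate of the average error over episodes $i'+1,\dots,i$ exceeds $\beta$ exactly when $W>0$, where

$$W=B+v-\beta-\hat G,\qquad B=\sum_{i'<j<i}(v-\beta-G_j). \tag{1}$$

We call $B$ the *balance*, and set $W=0$ for the rest of episode $i'$ itself. (The original formula adds $k+1$ returns and divides by $k$. We read it as the mean of the last $k$.)

The expert gives advice exactly when three conditions hold:

- **(E1)** More than $\mu$ steps have passed since its last advice.
- **(E2)** $W>0$ or $m>\kappa$.
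- **(E3)** The action just taken is a mistake.

The advice names some action with a strictly higher $Q$-value.

As in the original algorithm, the agent asks questions only when it meets an inconsistency. Advice *conflicts* if it forms a cycle of preferences over states that the agent cannot tell apart. The agent may then ask about pairs of those states, and the expert names a variable that distinguishes each unequal pair. The agent may also ask for a reward variable when the ones it knows cannot explain its rewards. Answers are immediate and do not affect (E1)–(E3).

Our upper bounds hold however the expert chooses among truthful utterances. Each lower bound specifies a choice.

### 2.3 Standing Assumptions

We assume that every episode ends within $H$ steps and has return in $[0,1]$, whatever the agent does. Hence $\hat G\in[0,1]$. The agent must also have some way to lose more than $\beta$.

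**Definition 1 (Forfeitable problem).** A problem is *forfeitable* if $v\ge1/2$ and the agent knows an action $\bot$ which, in any start state, ends the episode in one step with return $0$.

All our problems are forfeitable, including those in the lower bounds. The agent knows $\beta$ and $\mu$, but need not know $v$. We assume $\beta\le1/4$ and, outside Section 4.4, $\mu\ge8$. The default expert of Innes and Lascarides has $\beta=0.1$ and $\mu=10$. Constants hidden in the theorems are absolute unless we say otherwise.

## 3 Paying for Attention

### 3.1 The Cost of Late Advice

Each piece of advice closes a window whose estimated average error exceeds $\beta$, and these windows cover the whole past. So even one late piece of advice is expensive. We need this fact only for *one-step* problems, where $H=1$.

**Lemma 1.** *In a one-step problem, for every agent and all $1\le K<T$,*

$$\Pr(\text{advice in some episode of }(K,T])\le\frac{2\,\mathit{Reg}_T}{\beta K}+e^{-\beta^2K/18}.$$

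### 3.2 Learning from Corrections

We separate the task of obtaining advice from the task of using it.

**Definition 2 ($D$-learner).** A *$D$-learner* for a class of problems holds a deterministic policy over its current awareness. It changes this policy only when passed advice against an action that the policy chose. On each problem in the class, it can be passed such advice at most $D\ge1$ times.

**Lemma 2.** *There is a $2SA$-learner for all problems with at most $S$ states and $A$ actions, from any initial awareness.*

Any structure that lowers $D$ improves our bounds for unaware agents directly.

### 3.3 Holding the Expert's Attention

If $B>1$, then (E2) holds in every state. The agent cannot simply forfeit until the balance is large, because the expert objects to a forfeit and the balance returns to zero. But the objection is followed by a pause of $\mu$ steps, and forfeits made during the pause stay on the record. Optimal play then lowers the balance by only $\beta$ per episode on average.

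Algorithm 1 uses a lower estimate $u$ of $v$ to maintain a lower bound $b$ on the balance. Initially $b=0$. Between calls, $b$ is updated by line 7 with $u=1/2$.

**Algorithm 1: Attend$(u,K)$**

```
1  b ← min(b, 1)
2  until K lessons have been played:
3      if b > 1 and (E1) will hold at the first step of the next episode:
4          follow the learner's policy for one episode (a "lesson"),
5          passing the first piece of advice, if any, to the learner
6      else: forfeit the episode
7      if the episode drew advice, b ← 0; otherwise b ← b + u − β − G
```

**Lemma 3.** *Suppose Attend runs a $D$-learner, and $1/2\le u\le v$ in this call and all earlier ones.*

1. *The first mistake of every lesson draws advice.*
2. *If the call starts with $b\ge-n$ for an integer $n\ge0$, it makes at most $4n+(\mu+5)K$ forfeits.*
3. *If it starts with $b\ge0$, its expected number of forfeits is at most*
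$$9(v-u+\beta)K+9(D+1)\Big(\mu+1+\frac{1+\ln K}{8\beta}\Big).$$

Thus $K$ lessons cost $O(\beta K)$, plus a logarithmic term, once $u$ is within $O(\beta)$ of $v$.

## 4 Regret Bounds

### 4.1 Unaware Agents

After $K$ lessons, the agent can commit to a policy with expected error at most $D/K$. Balancing $\beta K$ against $TD/K$ turns out to be optimal.

**Theorem 1.** *Under the standing assumptions, an agent that is given $T$, $D$ and a $D$-learner can achieve*

$$\mathit{Reg}_T\le46\sqrt{\beta DT}+O\big(\mu D\beta^{-2}\log(DT/\beta)\big).$$

*Conversely, for every $D$ there is a class of one-step problems with a $D$-learner on which, for all sufficiently large $T$, every agent has worst-case regret at least $\sqrt{\beta DT}/80$.*

The hard problems have $D$ rare states, each needing an action of which the agent is unaware.

### 4.2 Fully Aware Agents

A fully aware agent can also learn from silence: an action that passes without comment while the expert is attentive is optimal in that state. After $K$ lessons, only about a fraction $SA/K$ of episodes reach a state that has not been checked in this way. Ordinary reinforcement learning on those episodes costs about $SA\sqrt{T/K}$. Balancing this against $\beta K$ gives a cube root.

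**Theorem 2.** *Let $\iota=\log(HSAT/\beta)$. Under the standing assumptions, a fully aware agent that is given $T$ and $H$ can achieve*

$$\mathit{Reg}_T=O\big((\beta H^5\iota\,S^2A^2T)^{1/3}+\mu SA\beta^{-2}\iota\big).$$

*Conversely, fix $N\ge1$ and $k\ge2$, and consider one-step problems with $S=4(N+1)$ and $A=k+1$. For all sufficiently large $T$, every fully aware agent has worst-case regret $\Omega((\beta S^2A^2T)^{1/3})$. No fully aware anytime agent has worst-case regret $o(\sqrt T)$.*

### 4.3 Anytime Agents

One usually removes knowledge of $T$ by restarting with doubled guesses. That fails here, because restarting the agent does not restart the balance. Each return to the expert costs a constant fraction of all the time elapsed. The agent can still keep its expected regret sublinear by returning rarely, at random dates.

**Theorem 3.** *Under the standing assumptions, an anytime agent with a $D$-learner can achieve, for all $T\ge2$,*

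$$\mathit{Reg}_T=O\big(\mu T/\log T+D\sqrt T\big).$$

This is close to the limit even if constants may depend on the problem. Below, $\Pr_p$ is probability in the problem $\mathsf{Hid}(p)$.

**Theorem 4.** *There are one-step forfeitable problems $\mathsf{Hid}(p)$, for $0\le p<1/4$, with the following properties. The agent is unaware only of one Boolean variable $Z$, which is true with probability $p$ and determines the optimal action. For every anytime agent and every $\varepsilon>0$, some $p>0$ satisfies*

$$\Pr\nolimits_p\big(Z\text{ is never discovered and }\liminf\mathit{Err}_T\ge p/4\big)\ \ge\ \Pr\nolimits_0\big(\limsup\mathit{Err}_T<\beta\big)-\varepsilon. \tag{2}$$

*Consequently, for anytime agents:*

1. *No agent has $\mathit{Err}_T\to0$ almost surely on every $\mathsf{Hid}(p)$.*
2. *An agent that almost surely discovers $Z$ whenever $p>0$ has $\limsup\mathit{Err}_T\ge\beta$ almost surely on $\mathsf{Hid}(0)$.*
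3. *An agent with $\sum_j2^{-j}\mathit{Reg}_{2^j}<\infty$ on $\mathsf{Hid}(0)$ has $\liminf\mathit{Reg}_T/T>0$ on some $\mathsf{Hid}(p)$. This covers regret $O(T/\log^{1+\varepsilon}T)$, with any constant.*

### 4.4 Varying the Assumptions

Both the forfeits and the expert's pause matter.

**Proposition 1.** *Each of the following holds on one-step forfeitable problems in which the agent is unaware only of one action.*

1. *For each $c\in(0,\beta)$, there is a problem on which every agent that never forfeits has $\mathit{Err}_T\to c$ with probability at least $1-c/\beta$.*
2. *If $\mu=0$, then for all sufficiently large $T$ every agent has worst-case regret $\Omega((\beta T)^{2/3})$, even when given $T$.*

So in the worst case, an expert who may speak at every step is less useful than one who must pause.

## 5 Related Work

The closest work is that of Innes and Lascarides (2019a), whose protocol we analyse, and their companion paper on influence diagrams (2019b). Both give asymptotic guarantees. We know of no earlier published regret rates for this expert.

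Halpern, Rong and Saxena (2010) model the discovery of actions by an *explore* move, and relate learnability to the growth of a sum of discovery probabilities. The series in Theorem 4 has a similar flavour, although its terms are regrets that the agent chooses to incur. Zhu et al. (2025) prove sublinear regret when unforeseen states are discovered by visiting them. Neither model makes discovery depend on the agent's record.

Interactive imitation learning obtains labels at the states that the learner visits (Ross, Gordon and Bagnell, 2011). Spencer et al. (2022) also learn from the absence of intervention, as we do in Section 4.2. Luo et al. (2024) study an expert who intervenes when the current action is poor enough. Russo et al. (2024) find the optimal regret in online prediction with a budget of best-action queries, whose dates the learner chooses. In our setting the threshold applies to a running average, so the cost of a query grows with its date. This is why doubling, which preserves minimax rates in ordinary bandits (Besson and Kaufmann, 2018), fails.

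Our proofs borrow several standard tools. Committing to a randomly chosen past policy is online-to-batch conversion (Littlestone, 1989; Helmbold and Warmuth, 1995). Theorem 2 uses the algorithm of Jin et al. (2018) and the change-of-measure argument of Auer et al. (2002). Randomly shifted schedules are familiar from online search (Kao, Reif and Tate, 1996).

## 6 Conclusion

On forfeitable problems with bounded episodes, and with an expert who pauses after speaking, regret $\beta T$ can be improved to order $\sqrt{\beta T}$ and no further. The agent must know $T$ and be willing to fail on purpose. Without knowledge of $T$, the gain is only about a logarithmic factor.

Our general learner is tabular, and we have not asked how factored structure might reduce $D$. A natural next step is to design a rule that leaves competent agents alone without rewarding deliberate failure.

## Technical Supplement

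### A Conventions

**Shadow returns.** For any episode, let $G^*$ be the return of a copy that follows the episode until just before its first mistake, and acts optimally from there. The copy makes no mistakes, so $\mathbb E[G^*\mid\text{past}]=v$. If the episode has no mistake, then $G^*=G$. Hence its expected shortfall $v-\mathbb E[G\mid\text{past}]$, which is never negative, is at most the probability that it contains a mistake.

**A maximal inequality.** Let $M_t$ be a martingale with $M_0=0$ whose increments lie in an interval of length $c$. By Hoeffding's lemma and Ville's inequality, for $\lambda,x>0$,

$$\Pr\big(\exists t:\ \lambda M_t-\lambda^2c^2t/8\ge x\big)\le e^{-x}. \tag{3}$$

**The hard problems.** These have $\gamma=1$ and two variables. A *context* is drawn at the start and stays fixed. An *outcome* has four values: a start value with reward $0$, and three terminal values that carry the possible returns. The agent is aware of the outcome and knows that it determines the reward, so reward questions never arise. Since $m=0$, condition (E2) reduces to $W>0$.

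### B Proof of Lemma 1

Let $s_j$, $a_j$ and $W_j$ be the start state, the action and the statistic (1) in episode $j$. Put

$$L_t=\sum_{j\le t}\big(V(s_j)-Q(s_j,a_j)\big).$$

This is nondecreasing, and $\mathbb EL_t=\mathit{Reg}_t$.

Let $\tilde G_j=V(s_j)$ if episode $j$ draws advice, and $\tilde G_j=G_j$ otherwise. Put $C_t=\sum_{j\le t}(v-\beta-\tilde G_j)$. If $i'<i$ are successive advised episodes, or $i'=0$ and $i$ is the first, then $C_i-C_{i'}=W_i>0$. So $C_i>0$ at every advised episode $i$. It follows that, for every $t$,

$$W_t\le C_{t-1}+1. \tag{4}$$

Define

$$\zeta_j=v-V(s_j)+\mathbf 1[\text{no advice in }j]\,\big(Q(s_j,a_j)-G_j\big).$$

Whether advice is given does not depend on the current outcome. Hence $M_t=\sum_{j\le t}\zeta_j$ is a martingale, with increments in $[-2,1]$. Since $v-\tilde G_j\le\zeta_j+V(s_j)-Q(s_j,a_j)$,

$$C_t\le L_t+M_t-\beta t. \tag{5}$$

Advice in episode $t\in(K,T]$ therefore implies $L_T\ge\beta K/2$ or $M_t\ge\beta t/2$. By Markov's inequality, the first event has probability at most $2\mathit{Reg}_T/(\beta K)$. By (3) with $c=3$ and $\lambda=2\beta/9$, the second occurs for some $t>K$ with probability at most $e^{-\beta^2K/18}$. ∎

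### C Proof of Lemma 2

At each observable state, the learner plays the action most recently advised there, starting from a default. If it is advised to return to an action that it has already played at that state, the advice forms a cycle. The underlying true states cannot all be equal, because $Q(s,\cdot)$ has no cycles. So asking about them reveals a new variable, and the learner starts afresh with its larger awareness.

Between discoveries, each observable state receives at most $A$ pieces of advice. Each discovery at least doubles the number of observable states, which never exceeds $S$. The total is at most $2SA$. ∎

For a fully aware agent no cycle occurs, and each state receives at most $A-1$ pieces of advice.

### D Proof of Lemma 3

**Part 1.** Both $b$ and $B$ start at zero and return to zero after an advised episode. In other episodes $B$ gains at least as much as $b$. So $b\le B$ at the start of every episode. In a lesson, until advice is given, (E1) holds and $W>1+(v-\beta)-1>0$. The first mistake therefore draws advice. In particular, at most $D$ lessons ever contain a mistake.

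**Part 2.** An unadvised forfeit raises $b$ by $u-\beta\ge1/4$. A forfeit can draw advice only if (E1) holds, and then line 3 shows that $b\le1$. An advised forfeit is followed by exactly $\mu$ unadvised ones. After these, $b\ge\mu/4\ge2$ and a lesson begins.

Start from $b\ge-n$. Without advice, a lesson begins after at most $\max(4n+5,\mu)$ forfeits. Advice can occur only among the first $4n+5$ forfeits, and $\mu$ more follow it. So at most $4n+5+\mu$ forfeits precede the first lesson. Every lesson leaves $b\ge0$, so at most $5+\mu$ precede each later one.

**Part 3.** Let $\delta=v-u+\beta\ge\beta$, and let $\xi_j=v-G_j^*$ for the $j$th lesson of the call. The $\xi_j$ are martingale differences in an interval of length $1$. An unadvised lesson changes $b$ by $\xi_j-\delta$.

Let $\Lambda\ge0$ be the largest value of $\sum_{j\in I}(\xi_j-\beta)$ over intervals $I\subseteq\{1,\dots,K\}$, including the empty one. Apply (3) with $\lambda=8\beta$ from each left endpoint. This gives $\Pr(\Lambda\ge x)\le Ke^{-8\beta x}$, and so $\mathbb E\Lambda\le(1+\ln K)/(8\beta)$.

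After any forfeit, $b\le\mu$. Indeed, either $b\le1$ beforehand, or at most $\mu$ episodes have ended since $b$ was reset. Every run of lessons follows a forfeit. Therefore $b\le\mu+\Lambda$ throughout the call.

Let $F_0$ and $F_1$ count the unadvised and advised forfeits. An advised forfeit lowers $b$ by at most $1$, and an advised lesson by at most $\mu+\Lambda$. The call starts with $b\ge0$ and ends with $b\le\mu+\Lambda$. Summing all changes in $b$ gives

$$\begin{aligned}
\frac{F_0}4-F_1&\le(D+1)(\mu+\Lambda)+\sum_{j\text{ unadvised}}(\delta-\xi_j)\\
&\le(D+1)(\mu+1+\Lambda)+\delta K-\sum_{j\le K}\xi_j .
\end{aligned}$$

The second step uses $\xi_j-\delta\le1$ for the at most $D$ advised lessons. By the proof of Part 2, $F_1\le F_0/\mu\le F_0/8$. So the left side is at least $F_0/8\ge(F_0+F_1)/9$. Taking expectations finishes the proof. ∎

### E Proof of Theorem 1

**Estimating $v$.** Run Attend$(1/2,K_1)$ with $K_1=\lceil D/\beta+\beta^{-2}\ln T\rceil$. This makes at most $(\mu+5)K_1$ forfeits. Let $\bar G$ be the mean return of its lessons.

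The mean shadow return differs from $\bar G$ by at most $D/K_1\le\beta$. By the Azuma–Hoeffding inequality, it is within $\beta$ of $v$ except with probability $2/T^2$. Outside that event, $u=\max(1/2,\bar G-2\beta)$ satisfies $v-4\beta\le u\le v$. The exceptional event adds at most $2$ to the regret, so condition on its complement.

**Learning and committing.** Run Attend$(u,K)$ with $K=\lceil\sqrt{DT/\beta}\rceil$. By Lemma 3, the expected number of episodes with a mistake in the two calls is at most

$$45\beta K+O\big(\mu D\beta^{-2}\log(2KT)\big). \tag{6}$$

Choose one of the $K$ lessons uniformly, and follow the policy with which it began for all remaining episodes. At most $D$ lessons contain a mistake, so this policy makes one with expected probability at most $D/K$ per episode. Adding $TD/K\le\sqrt{\beta DT}$ to (6) proves the upper bound.

**Lower bound.** Define $\mathsf{Act}(D,p)$ as follows. The context $c\in\{0,\dots,D\}$ is observed, and each $c\ge1$ has probability $p$. Besides $\bot$, there are actions $a_0,\dots,a_D$. Action $a_c$ returns $1/2$ in context $c$ and $0$ elsewhere. The agent starts aware of $\bot$ and $a_0$.

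The expert can name $a_c$ only in context $c$, and can name nothing else there. So playing $a_0$ in each context until advised otherwise is a $D$-learner.

Take $K$ as above, $p=1/(4K)$, and $T$ large. If $\mathit{Reg}_T\ge\beta K/10$ we are done. Otherwise, fix $c\ge1$ and consider three events.

- No advice is given in $(K,T]$. By Lemma 1, this has probability at least $3/4$.
- Context $c$ is absent from the first $K$ episodes. This has probability at least $3/4$.
- Context $c$ occurs at least $pT/2$ times by episode $T$. Since $pT\to\infty$, this has probability at least $9/10$.

All three hold with probability at least $2/5$. Then $a_c$ is never named, and each occurrence of $c$ adds $1/2$ to $L_T$. Summing over $c$,

$$\mathit{Reg}_T\ge\frac{DpT}{10}=\frac{DT}{40K}\ge\frac{\sqrt{\beta DT}}{80}.\qquad∎$$

### F Proof of Theorem 2

**Upper bound.** We use Theorem 1 of Jin et al. (2018). Consider an MDP with $S$ states, $A$ actions, episodes of length $H$, and deterministic rewards in $[0,1]$ that may depend on the step. For any sequence of $n$ start states, their algorithm with parameter $\iota'=\log(SAnH/\rho)$ has regret $O(\sqrt{H^5SAn\iota'})$ with probability at least $1-\rho$.

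Our problems take this form once we put the discount into the rewards and pad episodes with an absorbing state. This raises $S$ and $H$ by one. Taking $\rho=n/T^2$ makes $\iota'=O(\iota)$ independent of $n$. So a single algorithm serves for every $n\le T$, with failure probability at most $1/T$.

Run the two calls of Section E with the learner of Lemma 2, now with

$$K=\big\lceil(H^5\iota S^2A^2T/\beta^2)^{1/3}\big\rceil .$$

Call a state *certified* if, in a lesson of the second call, the learner acted there with no advice at that step or earlier in the lesson. By Lemma 3 that action is optimal, so the learner never changes it.

Let $q_j$ be the probability that the policy held before lesson $j$ reaches a non-terminal state that is not yet certified. The certified set grows and its actions are fixed, so $q_j$ is nonincreasing. A lesson makes no mistake before its first uncertified state, and so that state is either certified or corrected. This can happen at most $A$ times per state. Hence $\sum_{j\le K}\mathbb Eq_j\le SA$, and $\mathbb Eq_{K+1}\le SA/K$.

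In each later episode, follow the certified actions until the first uncertified non-terminal state. Hand the rest of the episode to the algorithm of Jin et al., as a new episode starting there. The handover states do not depend on that algorithm's choices, so we may condition on them. Only the parts handed over contribute regret. In $T$ episodes, their number $n$ satisfies $\mathbb En\le TSA/K$. By Jensen's inequality, they contribute

$$O\big(SA\sqrt{H^5\iota T/K}\big)+1.$$

Adding (6) gives the bound.

**The hard problems.** Take integers $K\ge Nk$ and $T\ge400K$, and set

$$p=\frac k{10K},\qquad\Delta=\frac1{25}\sqrt{\frac k{pT}},\qquad\eta=\Delta k^{-3/2}.$$

Contexts $1,\dots,N$ have probability $p$ each, and context $0$ has the rest. The actions are $\bot$ and the elements of $\mathbb Z_k$. In context $0$, every action in $\mathbb Z_k$ returns $1/2$.

Fix $\theta\in\mathbb Z_k^N$. In context $c\ge1$, returns are Bernoulli. Action $\theta_c$ has mean $1/2$, and action $\theta_c-d$ has mean $1/2-\Delta-\eta d$ for $1\le d<k$. These means lie in $[1/4,1/2]$. The expert corrects $a\in\mathbb Z_k$ by naming $a+1$, and corrects $\bot$ by naming $0$. Both are truthful. Every start state has value $1/2$, so $W$ is the same function of the history for every $\theta$.

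**Claim.** *If for every $\theta$ the probability of advice in $(K,T]$ is at most $1/10$, then some $\theta$ has $\mathit{Reg}_T\ge Nk\sqrt{T/K}/2400$.*

*Proof.* Fix $c\ge1$ and the other coordinates of $\theta$. Let $n=\lfloor pT/2\rfloor\ge pT/3$. Let $nY_a$ count the plays of $a$ during the first $n$ visits to $c$, up to episode $T$. Let $E_a$ be the event that $a$ is played in context $c$ during the first $K$ episodes.

We compare three laws for the first $T$ episodes. In each, the expert is silenced after episode $K$.

- Under $P_a$, we have $\theta_c=a$.
- $P'_a$ is the same, except that the expert treats every action in context $c$ as a mistake.
- $P_\varnothing$ is like $P'_a$, except that all actions in $\mathbb Z_k$ have mean $1/2-\Delta$ in context $c$.

The last two are auxiliary processes, in which the expert still uses $v=\hat G=1/2$.

By hypothesis, the true law with $\theta_c=a$ is within total variation distance $1/10$ of $P_a$. Also $P_a$ and $P'_a$ can be coupled to agree unless $E_a$ occurs. Since $Y_a\in[0,1]$,

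$$\begin{aligned}
\mathbb E_{\theta_c=a}Y_a&\le\tfrac1{10}+\mathbb E_{P'_a}\max(Y_a,\mathbf 1_{E_a})\\
&\le\tfrac1{10}+\mathbb E_\varnothing Y_a+P_\varnothing(E_a)+\mathrm{TV}(P_\varnothing,P'_a).
\end{aligned}\tag{7}$$

Average over $a$. The second term averages to at most $1/k\le1/2$, and the third to at most $pK/k=1/10$.

For the last term, let $n_a$ count all plays of $a$ in context $c$. The two laws differ by $\Delta$ in the mean of $a$, and by at most $\Delta/\sqrt k$ in the other means. The divergence between Bernoulli laws with means $x$ and $y$ is at most $(x-y)^2/(y(1-y))$. So the chain rule gives

$$\mathrm{KL}(P_\varnothing\,\|\,P'_a)\le\tfrac{16}3\Delta^2\big(\mathbb E_\varnothing n_a+pT/k\big).$$

This averages to at most $\frac{32}3\Delta^2pT/k<1/50$. By the inequalities of Pinsker and Jensen, the last term of (7) averages to at most $1/10$. Thus $\mathbb EY_{\theta_c}\le4/5$ when $\theta_c$ is uniform.

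Since $pT\ge40$, Chebyshev's inequality shows that $c$ is visited at least $n$ times with probability at least $9/10$. Context $c$ adds at least

$$\Delta n\big(\mathbf 1[c\text{ is visited at least }n\text{ times}]-Y_{\theta_c}\big)$$

to $L_T$. For uniform $\theta$, the expected regret is therefore at least

$$\frac{N\Delta n}{10}\ge\frac{N\sqrt{kpT}}{750}\ge\frac{Nk\sqrt{T/K}}{2400}.\qquad∎$$

**Known $T$.** Take $K=\lceil(N^2k^2T/\beta^2)^{1/3}\rceil$ and $T$ large. If the hypothesis of the claim fails for some $\theta$, Lemma 1 gives $\mathit{Reg}_T\ge\beta K/40$. Otherwise the claim applies. Both bounds are $\Omega((\beta N^2k^2T)^{1/3})$.

**Unknown $T$.** Suppose an anytime agent has worst-case regret $f(T)=o(\sqrt T)$. Apply Lemma 1 to the intervals $(2^jK,2^{j+1}K]$. On every problem in the class, the probability of any advice after episode $K$ is at most

$$\sum_{j\ge0}\Big(\frac{2f(2^{j+1}K)}{\beta2^jK}+e^{-\beta^22^jK/18}\Big).$$

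Fix $K\ge Nk$ so large that this is at most $1/10$. The claim then gives $f(T)\ge Nk\sqrt{T/K}/2400$ for all $T\ge400K$, a contradiction. ∎

The $\tilde O(\sqrt T)$ entry in the table follows by ignoring the expert and running the algorithm of Jin et al. with doubling.

### G Proof of Theorem 3

Draw $U$ uniformly from $[0,1]$. For $r\ge0$, let $x_r=2^{2^{r+U}}$ and $K_r=\lceil x_r\rceil$. In round $r$, run Attend$(1/2,K_r)$. Then follow the policy of a uniformly chosen lesson of that call for $K_{r+1}$ episodes.

Round $0$ makes $O(\mu)$ forfeits. Round $r\ge1$ starts with $b\ge-K_r$, so by Lemma 3 it makes at most $(\mu+9)K_r\le2(\mu+9)x_r$. It starts after at least $K_r$ episodes, so it affects the first $T$ only if $x_r\le T$. Now

$$\mathbb E\sum_{r:\,x_r\le T}x_r=\int_0^{\log_2\log_2T}2^{2^y}\,dy=\frac1{\ln2}\int_2^T\frac{dx}{\ln x}=O\Big(\frac T{\log T}\Big).$$

Forfeits therefore cost $O(\mu T/\log T)$, and lessons cost at most $D$. Given $U$, the policy chosen in round $r$ has expected error at most $D/K_r$. So the remaining episodes cost at most

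$$D\sum_r\frac{\min(T,K_{r+1})}{K_r}\le D\sum_r\min(T/x_r,\,2x_r)=O(D\sqrt T),$$

because $x_{r+1}=x_r^2\ge2x_r$. ∎

### H Proof of Theorem 4

**The problems.** Choose $w\in(1/2,3/4)$ outside the rational span of $1$ and $\beta$. In $\mathsf{Hid}(p)$ the context is $Z$, and the agent is aware of three actions: $\bot$, *safe* and *risky*. The safe action returns $w$. The risky action returns $1$ if $Z=1$, and otherwise has a Bernoulli return with mean $(1/4-p)/(1-p)$.

To an agent that cannot see $Z$, the risky return is Bernoulli with mean $1/4$, whatever $p$ is. The optimal value is $w+p(1-w)$. The expert always names the optimal action.

**The run on $\mathsf{Hid}(0)$.** Use the notation of Section B. In any one-step problem, the strong law for bounded martingale differences gives

$$M_t/t\to0\quad\text{and}\quad\mathit{Err}_t-L_t/t\to0\qquad\text{almost surely.} \tag{8}$$

In particular $\liminf\mathit{Err}_t\ge0$. By (4), (5) and (8), the event $\limsup\mathit{Err}_t<\beta$ almost surely implies $\limsup W_t/t<0$. So there are $\delta>0$ and $K\ge1$ for which the event

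$$E=\{W_t\le-\delta t\text{ for all }t>K\}$$

has $\Pr_0(E)\ge\Pr_0(\limsup\mathit{Err}_t<\beta)-\varepsilon/2$.

For $t\le K$, we have $W_t=\ell(w-\beta)-(n+1)w-n'$. Here $\ell\in\{1,\dots,K\}$ is the window length, and $n,n'\le K$ count the earlier returns in the window that equal $w$ and $1$. If this were zero, the choice of $w$ would force $\ell=n+1$, and then $\ell\beta+n'=0$, which is impossible. There are finitely many such values, so $|W_t|\ge\rho$ for some constant $\rho>0$.

**The coupling.** Take $0<p<\min(\delta,\ \rho/K,\ \varepsilon/(2K),\ 1/4)$. Run the agent on $\mathsf{Hid}(0)$ and $\mathsf{Hid}(p)$ with the same internal randomness and the same sequence of potential risky returns. Let $Z_t$ be the context in the second run. With probability at least $\Pr_0(E)-\varepsilon/2$, the first run satisfies $E$ and $Z_1=\dots=Z_K=0$.

On this event the two observed histories agree, by induction. Suppose they agree before episode $t$. Then the agent takes the same action and receives the same return. With window length $\ell\le t$, the statistic in the second run is

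$$W_t+\ell p(1-w)-(1-w)Z_t .$$

If $t\le K$, this has the same sign as $W_t$. Since $Z_t=0$, the mistakes and the advice also agree. If $t>K$, both statistics are negative and both experts are silent.

All advice in these runs names the safe action. So no conflict arises, and $Z$ is never discovered. The error in the second run exceeds that in the first by $p(1-w)\ge p/4$. This proves (2).

**Consequences.** Parts 1 and 2 are immediate from (2). For Part 3, the sum $\sum_j2^{-j}L_{2^j}$ has finite expectation on $\mathsf{Hid}(0)$, so it is almost surely finite. As $L_t$ is nondecreasing, $L_t/t\to0$, and (8) gives $\mathit{Err}_t\to0$. By (2) and (8), some $\mathsf{Hid}(p)$ with $p>0$ has $\liminf L_T/T\ge p/4$ with probability at least $1/2$. Fatou's lemma gives $\liminf\mathit{Reg}_T/T\ge p/8$. ∎

### I Proof of Proposition 1

**Part 1.** Use $\mathsf{Act}(1,2c)$, and let $n_t$ count the occurrences of context $1$ in the first $t$ episodes. Until its first advice, an agent that never forfeits plays $a_0$, and $W_t=n_{t-1}/2-\beta t$. Advice thus requires $\sup_tn_t/t>2\beta$. The averages $n_t/t$ form a nonnegative reverse martingale with mean $2c$. By Doob's inequality, advice has probability at most $c/\beta$. Without advice, $\mathit{Err}_T=n_T/(2T)\to c$ almost surely.

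**Part 2.** Modify $\mathsf{Act}(1,p)$ so that $a_1$ returns $1$ in context $1$. Then $v=(1+p)/2$. Take $K=\lceil(T^2/\beta)^{1/3}\rceil$ and $p=\sqrt{\beta/(8K)}$, with $T$ large, so that $p\le\beta$.

Consider the episodes before $a_1$ is named. Every mistake returns $0$, and (E1) always holds. So an unadvised mistake in state $s$ has $W\le0$, and leaves the balance at $B+v-\beta\le V(s)$. An advised mistake resets the balance. Playing $a_0$ in context $0$ lowers it by at least $\beta/2$.

It follows that $B\le1$ always, and that $B\le1/2$ unless context $1$ occurred in the last $\lceil1/\beta\rceil$ episodes. Advice in context $1$ requires $B>1+\beta-v>1/2$. Hence $a_1$ is named in the first $K$ episodes with probability at most $Kp^2\lceil1/\beta\rceil\le1/4$.

Now argue as in Section E. Either $\mathit{Reg}_T\ge\beta K/10$, or with probability at least $2/5$ the action $a_1$ is not named by episode $T$ and context $1$ occurs at least $pT/2$ times. In the second case, $\mathit{Reg}_T\ge pT/5$. Both bounds are $\Omega((\beta T)^{2/3})$. ∎
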